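\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}[1]{\operatorname{E}\left[ #1 \right]}
\newcommand{\Var}[1]{\operatorname{Var}\left[ #1 \right]}

\title{The Variance of the Yule--Brownian Sample Variance:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let a trait evolve as a Brownian motion with local variance $\sigma^2$ along a Yule tree with birth rate $\lambda$, conditioned on having $n$ tips under a flat prior on its age. Write $S_n^2$ for the sample variance of the tip values and put $\rho^2=\sigma^2/\lambda$. Bartoszek and Sagitov proved that $S_n^2/\rho^2$ has variance $1+\pi^2/6+O(n^{-1}\log^2n)$. We give a short, self-contained proof of this theorem. We add one species at a time and follow the expectations of three polynomials in the trait values, so that no coalescent times are needed. The same calculation gives the variance exactly for every $n\ge2$ and shows that the order of the remainder cannot be improved.
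\end{abstract}

(Keywords: Branching Brownian motion, evolutionary rate, moment recursion, phylogenetic sample variance, Yule process)

\section{Introduction}\label{intro}

Related species share part of their history, so their trait values form a dependent sample. In the model of \citet{Fel} the trait follows a Brownian motion with local variance $\sigma^2$ along the branches of the species tree. When the tree is unknown, one can treat it as a pure birth tree with rate $\lambda$ \citep{Yule} conditioned on the number $n$ of its tips \citep{Ger}. Inference in this tree--free setting was studied by \citet{SB} and \citet{CS}. More recently, \citet{Did} described the law of the sample variance through time on a fixed tree, and its mean on birth--death trees.

\citet{SB} found the mean of the sample variance $S_n^2$ and noted that it leads to an unbiased estimator. \citet{BS} proved that this estimator of the evolutionary rate $\rho^2=\sigma^2/\lambda$ is consistent. Their main theorem, Theorem \ref{thmVar} below, says that the variance of $S_n^2/\rho^2$ tends to $1+\pi^2/6$, and bounds the error. Their proof looks backward in time from four sampled tips. It reduces the problem to three covariances of coalescent times, derives the laws of six random splitting indices, and evaluates twenty-two limits of expectations involving harmonic numbers. Exact second moments of related functionals of the Yule tree were later obtained by \citet{Bar} and \citet{BBK}. We know of no other proof of the theorem itself.

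Here we go forward in time and work with the trait values directly. Let $A$ be the sum of the squared pairwise differences of these values, and let $B$ be one sixth of the sum of the fourth powers of the differences. The linear span of $1,A,B,A^2$ is preserved, in expectation, both by a speciation and by the Brownian motion between two speciations. This gives three first order recursions. Two of them telescope, and a linear combination reduces the third to a one-line induction. Since $S_n^2$ is a multiple of $A$, the theorem follows.

The general method is not new. Closed moment equations are classical for the stepwise mutation model of population genetics, see \citet{Mor} and \citet{ZF}, and \citet{PF} study that model through pairwise differences. Closest in form to our argument is that of \citet{DMS}. They find the variance of the average leaf depth of a pure birth tree from three recursions, for the sum of the depths, the sum of their squares, and the square of their sum. What we add is the choice of polynomials for the Yule--Brownian model and the explicit solution of the resulting system.

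The paper is arranged as follows. Section \ref{main} defines the model and states the theorem together with an exact version. Section \ref{outline} states two lemmata and a proposition, and deduces Theorem \ref{thmVar}. The proposition is proved in Section \ref{prpr} and the lemmata in Section \ref{prl}. Section \ref{exact}, which is not needed for Theorem \ref{thmVar}, derives the exact version. The proofs use no result from the papers just cited.

\section{The main results}\label{main}

The Yule--Brownian--Motion model has parameters $(\lambda,n,X_0,\sigma^2)$ with $\lambda,\sigma^2>0$. The tree starts from one lineage. For $k=1,\ldots,n$ it has $k$ lineages during an exponential time with rate $k\lambda$. If $k<n$, this period ends with the splitting of a uniformly chosen lineage. The end of the $n$th period is the present. All the durations and choices are independent.

This is the Yule tree conditioned on $n$ tips under the improper uniform prior on its age, as in \citet{Ger} and \citet{BS}. Indeed, under that prior a history with durations $t_1,\ldots,t_n$ has density proportional to $\prod_k e^{-k\lambda t_k}$, whichever lineages split.

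The trait starts at $X_0$, is inherited by both daughters at a splitting, and performs independent Brownian motions with local variance $\sigma^2$ along distinct branches. For the values $X_1^{(n)},\ldots,X_n^{(n)}$ at the tips, $n\ge2$, put
\[
\overline X_n=\frac1n\sum_{i=1}^nX_i^{(n)},\qquad
S_n^2=\frac1{n-1}\sum_{i=1}^n\big(X_i^{(n)}-\overline X_n\big)^2,\qquad
\rho^2=\frac{\sigma^2}{\lambda}.
\]

\begin{theorem}[\citealp{BS}]\label{thmVar}
In the Yule--Brownian--Motion model with parameters $(\lambda,n,X_0,\sigma^2)$,
\[
\Var{S_n^2/\rho^2}=1+\frac{\pi^2}{6}+O(n^{-1}\log^2n),\qquad n\to\infty.
\]
\end{theorem}

Our proof also gives the variance in terms of the harmonic numbers
\[
H_n=\sum_{k=1}^nk^{-1},\qquad \bar H_n=\sum_{k=1}^nk^{-2}.
\]

\begin{theorem}\label{thmExact}
In the same model, for every $n\ge2$,
\begin{equation}\label{ex}
\Var{S_n^2/\rho^2}=\frac{n+1}{n-1}\,\bar H_n+\frac{n^2+6n+13-2(n+1)H_n(H_n+4/n)}{(n-1)^2}.
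\end{equation}
Consequently, as $n\to\infty$,
\begin{equation}\label{sharp}
\Var{S_n^2/\rho^2}=1+\frac{\pi^2}{6}-\frac{2H_n^2}{n}+O(n^{-1}).
\end{equation}
\end{theorem}

By \eqref{sharp}, the remainder in Theorem \ref{thmVar} has exact order $n^{-1}\log^2n$. Along the way we recover the formula of \citet{SB},
\begin{equation}\label{mean}
\mu_n:=\E{S_n^2/\rho^2}=\frac{(n+1)H_n-2n}{n-1}.
\end{equation}
Thus $R_n^2=S_n^2/\mu_n$ is an unbiased estimator of $\rho^2$. The variance of $R_n^2/\rho^2$ is \eqref{ex} divided by $\mu_n^2$, and it tends to zero because $\mu_n\sim\log n$.

\section{Outline of the proof of Theorem \ref{thmVar}}\label{outline}

Multiply time by $\lambda$ and replace each trait value $x$ by $(x-X_0)/\rho$. By Brownian scaling, this reduces the problem to the case $\lambda=\sigma^2=\rho^2=1$, $X_0=0$, which we assume from now on.

Let $Y^{(n)}\in\mathbb R^n$ be the vector of trait values at the end of the $n$th period. For $n\ge2$ it arises from $Y^{(n-1)}$ in two steps. First, a uniformly chosen coordinate is duplicated. Then all $n$ coordinates perform independent standard Brownian motions for an exponential time with rate $n$. Given the tree, each coordinate is centred normal with variance equal to the tree height, a finite sum of exponential variables. Hence all moments of $Y^{(n)}$ are finite.

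For a vector $y=(y_1,\ldots,y_n)$ of any length, with coordinate mean $\bar y$, define
\[
A(y)=\sum_{i<j}(y_i-y_j)^2=n\sum_{i}(y_i-\bar y)^2,\qquad
B(y)=\frac16\sum_{i<j}(y_i-y_j)^4 .
\]
Then $S_n^2=A(Y^{(n)})/(n(n-1))$. The next two lemmata describe the effect of the two steps on $A$, $B$ and $A^2$.

\begin{lemma}\label{Lsplit}
Let $y\in\mathbb R^k$, $k\ge1$, and $Z=(y_1,\ldots,y_k,y_I)$, where $I$ is uniform on $\{1,\ldots,k\}$. Then
\begin{align*}
\E{A(Z)}&=\frac{k+2}{k}A(y),\\
\E{B(Z)}&=\frac{k+2}{k}B(y),\\
\E{A(Z)^2}&=\frac{k+4}{k}A(y)^2+6B(y).
\end{align*}
\end{lemma}

\begin{lemma}\label{Lmove}
Let $z\in\mathbb R^n$ and $Y=z+W(T)$, where $W$ is a standard Brownian motion in $\mathbb R^n$ and $T$ is an independent exponential time with rate $n$. Then
\begin{align*}
\E{A(Y)}&=A(z)+n-1,\\
\E{B(Y)}&=B(z)+\frac2n\E{A(Y)},\\
\E{A(Y)^2}&=A(z)^2+2(n+1)\E{A(Y)}.
\end{align*}
\end{lemma}

Put
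\[
a_n=\E{A(Y^{(n)})},\qquad b_n=\E{B(Y^{(n)})},\qquad c_n=\E{A(Y^{(n)})^2},
\]
so that $a_1=b_1=c_1=0$. Apply Lemma \ref{Lsplit} with $k=n-1$ conditionally on $Y^{(n-1)}$, and Lemma \ref{Lmove} conditionally on the vector after duplication. For $n\ge2$ this gives
\begin{align}
a_n&=\frac{n+1}{n-1}\,a_{n-1}+n-1,\label{ra}\\
b_n&=\frac{n+1}{n-1}\,b_{n-1}+\frac2n\,a_n,\label{rb}\\
c_n&=\frac{n+3}{n-1}\,c_{n-1}+6b_{n-1}+2(n+1)a_n.\label{rc}
\end{align}

\begin{proposition}\label{sol}
Write $h_n=H_n-2$. For all $n\ge1$,
\begin{align}
a_n&=n(n+1)h_n+2n,\label{sa}\\
b_n&=n(n+1)(h_n^2+\bar H_n)-4n,\label{sb}\\
c_n&=n(n-1)b_n-4(n+2)a_n+n^2(n-1)(n+3).\label{sc}
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thmVar}]
We have $\mu_n=a_n/(n(n-1))$, so \eqref{sa} gives \eqref{mean}. Put $\nu_n=b_n/(n(n-1))$. Dividing \eqref{sc} by $n^2(n-1)^2$ and subtracting $\mu_n^2$, we get
\begin{equation}\label{key}
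\Var{S_n^2}=(\nu_n-\mu_n^2)+\frac{n+3}{n-1}-\frac{4(n+2)}{n(n-1)}\,\mu_n .
\end{equation}
Since $h_n=O(\log n)$, relations \eqref{sa} and \eqref{sb} yield
\[
\mu_n=h_n+O(n^{-1}\log n),\qquad \nu_n=h_n^2+\bar H_n+O(n^{-1}\log^2n).
\]
Therefore the right side of \eqref{key} equals $\bar H_n+1+O(n^{-1}\log^2n)$. Finally, $\bar H_n=\pi^2/6+O(n^{-1})$.
\end{proof}

Although the proof does not use it, \eqref{key} has a genealogical reading. Let $\tau$ be the time back to the most recent common ancestor of two distinct random tips. Given $\tau$, the difference of their trait values is centred normal with variance $2\tau$, so $\mu_n=\E{\tau}$ and $\nu_n=\E{\tau^2}$. These two moments were already computed by \citet{SB} and \citet{BS}. Identity \eqref{key} shows that they alone determine $\Var{S_n^2}$, and that the term $\pi^2/6$ is the limit of $\Var{\tau}$.

\section{Proof of Proposition \ref{sol}}\label{prpr}

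All three formulae hold for $n=1$, where $h_1=-1$ and $\bar H_1=1$. Let $n\ge2$.

Put $\alpha_n=a_n/(n(n+1))$. Dividing \eqref{ra} by $n(n+1)$ gives
\[
\alpha_n-\alpha_{n-1}=\frac{n-1}{n(n+1)}=(h_n-h_{n-1})+\Big(\frac2{n+1}-\frac2n\Big).
\]
Hence $\alpha_n=h_n+\frac{2}{n+1}$, which is \eqref{sa}.

Put $\beta_n=b_n/(n(n+1))$. Dividing \eqref{rb} by $n(n+1)$ and using $h_{n-1}=h_n-1/n$ gives
\[
\beta_n-\beta_{n-1}=\frac{2\alpha_n}{n}=\frac{2h_n}{n}+\frac4{n(n+1)}
=(h_n^2-h_{n-1}^2)+\frac1{n^2}-\Big(\frac4{n+1}-\frac4n\Big).
\]
Hence $\beta_n=h_n^2+\bar H_n-\frac{4}{n+1}$, which is \eqref{sb}.

Finally, put $d_n=c_n-n(n-1)b_n+4(n+2)a_n$. The coefficients are chosen so that $d_n$ satisfies a recursion of its own. Substitute \eqref{rc} and \eqref{rb}, note that $n(n+1)-6=(n+3)(n-2)$, and then substitute \eqref{ra}:
\begin{align*}
d_n&=\frac{n+3}{n-1}\,c_{n-1}-(n+3)(n-2)b_{n-1}+4(n+3)a_n\\
&=\frac{n+3}{n-1}\Big(c_{n-1}-(n-1)(n-2)b_{n-1}+4(n+1)a_{n-1}+4(n-1)^2\Big)\\
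&=\frac{n+3}{n-1}\Big(d_{n-1}+4(n-1)^2\Big).
\end{align*}
If $d_{n-1}=(n-1)^2(n-2)(n+2)$, then the last bracket equals $n^2(n-1)^2$, and so $d_n=n^2(n-1)(n+3)$. This proves \eqref{sc} by induction. \qed

\section{Proofs of Lemmata \ref{Lsplit} and \ref{Lmove}}\label{prl}

\begin{proof}[Proof of Lemma \ref{Lsplit}]
Duplicating $y_I$ repeats the difference $y_i-y_j$, up to sign, exactly when $I\in\{i,j\}$. This has probability $2/k$, and the only other new difference is zero. The first two relations follow.

For the third, write $A(Z)=A(y)+r_I$ with $r_i=\sum_j(y_i-y_j)^2$. Since $\E{r_I}=2A(y)/k$, it suffices to show that $\E{r_I^2}=6B(y)$. Both sides depend only on differences, so we may assume $\sum_iy_i=0$. With $s_m=\sum_iy_i^m$ we then have $r_i=ky_i^2+s_2$, and
\[
\E{r_I^2}=\frac1k\sum_i(ky_i^2+s_2)^2=ks_4+3s_2^2=\frac12\sum_{i,j}(y_i-y_j)^4=6B(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lmove}]
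Let $L=\frac12\sum_i\partial_i^2$. For a polynomial $f$, Taylor's formula and the moments of the normal distribution give the finite sum $\E{f(z+W(t))}=\sum_{m\ge0}t^mL^mf(z)/m!$. Since $\E{T^m}=m!/n^m$, we get $\E{f(Y)}=\sum_{m\ge0}n^{-m}L^mf(z)$. Comparing this with the same formula for $Lf$, we obtain Dynkin's formula at an exponential time,
\begin{equation}\label{dyn}
\E{f(Y)}=f(z)+\frac1n\E{(Lf)(Y)}.
\end{equation}
For $i\ne j$ we have $L(y_i-y_j)^2=2$ and $L(y_i-y_j)^4=12(y_i-y_j)^2$. Also $\partial_iA=2n(y_i-\bar y)$, so that $|\nabla A|^2=4nA$. Therefore
\[
LA=n(n-1),\qquad LB=2A,\qquad L(A^2)=2A\,LA+|\nabla A|^2=2n(n+1)A,
\]
and the lemma is \eqref{dyn} for $f=A$, $B$ and $A^2$.
\end{proof}

\section{Proof of Theorem \ref{thmExact}}\label{exact}

By \eqref{sa} and \eqref{sb},
\[
(n-1)\mu_n=(n+1)h_n+2,\qquad (n-1)\nu_n=(n+1)(h_n^2+\bar H_n)-4.
\]
Since $h_n(h_n+2)=H_n(H_n-2)$, it follows that
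\[
\nu_n-\mu_n^2=\frac{n+1}{n-1}\,\bar H_n-\frac{2(n+1)H_n(H_n-2)+4n}{(n-1)^2}.
\]
By \eqref{mean}, the remaining terms in \eqref{key} are
\[
\frac{n+3}{n-1}-\frac{4(n+2)}{n(n-1)}\,\mu_n=\frac{n^2+10n+13-4(n+1)(1+2/n)H_n}{(n-1)^2}.
\]
Adding the last two displays gives \eqref{ex}. The first term of \eqref{ex} is $\pi^2/6+O(n^{-1})$ and the second is $1-2H_n^2/n+O(n^{-1})$, which proves \eqref{sharp}. \qed

\medskip
As a check, \eqref{ex} gives $5/4$ for $n=2$. In this case $S_2^2$ is the product of an exponential variable with rate $2$ and an independent $\chi^2_1$ variable, and its variance is $\frac12\cdot3-\frac14=\frac54$.

\begin{thebibliography}{99}

\bibitem[Bartoszek(2018)]{Bar}
K.~Bartoszek. Exact and approximate limit behaviour of the Yule tree's cophenetic index. \emph{Math. Biosci.}, 303:26--45, 2018. arXiv:1703.08954.

\bibitem[Bartoszek and Sagitov(2015)]{BS}
K.~Bartoszek and S.~Sagitov. A consistent estimator of the evolutionary rate. \emph{J. Theor. Biol.}, 371:69--78, 2015. arXiv:1408.5007.

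\bibitem[Bartoszek et~al.(2025)]{BBK}
K.~Bartoszek, B.~Brahmantio, and W.~H.~C. Kiang. First two moments and cross-moments of some coalescent times of the pure birth tree. arXiv:2502.18159, 2025.

\bibitem[Crawford and Suchard(2013)]{CS}
F.~W. Crawford and M.~A. Suchard. Diversity, disparity, and evolutionary rate estimation for unresolved Yule trees. \emph{Syst. Biol.}, 62:439--455, 2013.

\bibitem[Didier(2026)]{Did}
G.~Didier. Phylogenetic dynamics of MRCA ages and empirical moments of a Brownian trait. arXiv:2605.29736, 2026.

\bibitem[Duffy et~al.(2019)]{DMS}
K.~R. Duffy, G.~Meli, and S.~Shneer. The variance of the average depth of a pure birth process converges to 7. \emph{Statist. Probab. Lett.}, 150:88--93, 2019. arXiv:1812.05966.

\bibitem[Felsenstein(1985)]{Fel}
J.~Felsenstein. Phylogenies and the comparative method. \emph{Am. Nat.}, 125:1--15, 1985.

\bibitem[Gernhard(2008)]{Ger}
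T.~Gernhard. The conditioned reconstructed process. \emph{J. Theor. Biol.}, 253:769--778, 2008.

\bibitem[Moran(1975)]{Mor}
P.~A.~P. Moran. Wandering distributions and the electrophoretic profile. \emph{Theor. Popul. Biol.}, 8:318--330, 1975.

\bibitem[Pritchard and Feldman(1996)]{PF}
J.~K. Pritchard and M.~W. Feldman. Statistics for microsatellite variation based on coalescence. \emph{Theor. Popul. Biol.}, 50:325--344, 1996.

\bibitem[Sagitov and Bartoszek(2012)]{SB}
S.~Sagitov and K.~Bartoszek. Interspecies correlation for neutrally evolving traits. \emph{J. Theor. Biol.}, 309:11--19, 2012. arXiv:1201.5364.

\bibitem[Yule(1924)]{Yule}
G.~U. Yule. A mathematical theory of evolution, based on the conclusions of Dr. J. C. Willis. \emph{Philos. Trans. R. Soc. B}, 213:21--87, 1924.

\bibitem[Zhivotovsky and Feldman(1995)]{ZF}
L.~A. Zhivotovsky and M.~W. Feldman. Microsatellite variability and genetic distances. \emph{Proc. Natl. Acad. Sci. USA}, 92:11549--11552, 1995.

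\end{thebibliography}

\end{document}
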